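# Elementary Vectors and the Complexity of Successive Linearization in Monotropic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monotropic programming problem asks for the minimum of a separable convex function over a subspace $\mathcal C$. The classical cutting-plane scheme replaces each cost by the maximum of its known tangents, solves a linear program, and adds the tangents at the solution. We show that its speed is governed by the largest support size $k$ of an elementary vector of $\mathcal C^\perp$. For Lipschitz costs on compact intervals, $O(kL^2)$ linear programs yield primal and dual solutions with normalized gap $2^{-L}$, whatever the number of variables, the dimension or the conditioning of the subspace. When $L$ exceeds a constant multiple of $\log k$, *every* subspace with $k\ge2$ carries costs that force order $kL$ linear programs, and for $k\ge5$ some subspaces force order $kL^2$. Under an interiority assumption, grid generation obeys an analogous upper bound in terms of the elementary vectors of $\mathcal C$.

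## 1. INTRODUCTION

Let $\mathcal C$ be a subspace of $R^n$, and let $f_1,\dots,f_n$ be closed proper convex functions on $R$, finite on intervals $C_1,\dots,C_n$. The monotropic programming problem of Rockafellar [12] and its dual are

$$\text{minimize } F(x)=\sum_j f_j(x_j)\ \text{ over } x\in\mathcal C,\tag{P}$$

$$\text{maximize } -G(v)=-\sum_j g_j(v_j)\ \text{ over } v\in\mathcal D=\mathcal C^\perp,\tag{D}$$

where $g_j$ is conjugate to $f_j$. Minimizing a sum of convex functions of linear forms over a polyhedron is a problem of this type.

One motivation given in [12] is the use of piecewise linear approximations that are refined only where the computation calls for it. The combinatorial part of that paper rests on a different idea, that of an *elementary vector*: a nonzero vector of a subspace whose support is minimal. Our purpose is to show that the second idea determines the efficiency of the first.

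There are two classical ways of refining an approximation. *Outer linearization* adds tangents at the solution of the current linear program; it is the method of Cheney and Goldstein [3] and Kelley [7], applied to each term separately. *Inner linearization*, or grid generation, adds breakpoints selected by the current prices [4, Chapter 24]. Neither has a step size, a trust region or any other parameter. Bertsekas and Yu [1] treat them as dual procedures within an extension of monotropic programming and prove convergence.

When tangents are taken to the objective as a whole, Kelley's method can need exponentially many steps in the dimension [9, §3.3]. The benefit of keeping the terms apart is familiar in stochastic programming [2] and in global and mixed-integer optimization [8], [13]. We ask how many linear programs are then needed, and what property of $\mathcal C$ decides the number.

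Suppose that the costs are Lipschitz on compact intervals. Let $V$ be the sum, over the linearized variables, of the length of $C_j$ times the length of the range of slopes of $f_j$. Let $k$ be the largest number of linearized variables in the support of an elementary vector of $\mathcal D$. For every subspace with $k\ge2$, and every integer $L\ge44+12\log_2k$, Theorems 1 and 3 show that the worst-case number of rounds needed for accuracy $2^{-L}V$ lies between

$$(k-1)L/6\qquad\text{and}\qquad 4k(L+1)(L+2).$$

Theorem 4 shows that the upper bound cannot be improved, apart from its constant, for $k\ge5$ and $L\ge200+28\log_2k$. Both lower bounds hold however ties in the linear programs are resolved.

Always $k\le\dim\mathcal C+1$, but $k$ can stay bounded while both $\dim\mathcal C$ and $\dim\mathcal D$ grow, as it does in two-stage problems with many scenarios. For inner linearization, under an interiority assumption, the role of $\mathcal D$ passes to $\mathcal C$ (Theorem 2). The relevant vectors are then the elementary directions of descent of [12].

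The results count linear programs, and they concern the two classical schemes. Other methods have been designed to depend logarithmically on the accuracy. That of Hochbaum and Shanthikumar [6] uses grids whose size depends on subdeterminants, and that of Dong et al. [5] uses centroids and barriers. Our upper bound combines two known tools, Radzik's inequality for Newton's method [10] and conformal decomposition [11]. The new step is Proposition 2, which splits the duality gap into portions that can each be obstructed by at most $k$ variables.

## 2. OUTER LINEARIZATION AND ELEMENTARY VECTORS

Fix the set $J$ of indices whose costs are to be linearized, and assume $C_j$ closed for $j\in J$. For $j\notin J$ we assume that $f_j$ is piecewise linear, with finitely many pieces, and keep it as it is. Variables that merely express constraints can thus be left out of $J$.

A *run* starts from a feasible solution $x^0$ to (P). Having reached $x^t$, choose $s_j^t\in\partial f_j(x_j^t)$ for $j\in J$. The model used in round $t\ge1$ is

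$$f_j^t(\xi)=\max_{0\le i<t}\{f_j(x_j^i)+s_j^i(\xi-x_j^i)\}\qquad(\xi\in C_j,\ j\in J),\tag{2.1}$$

with the value $+\infty$ outside $C_j$. Finitely many initial lines lying below $f_j$ may be included in the maximum. Put $f_j^t=f_j$ for $j\notin J$. Round $t$ selects any minimizer $x^t$ of $F^t(x)=\sum_jf_j^t(x_j)$ over $\mathcal C$. The values $\alpha_t=F^t(x^t)$ are nondecreasing lower bounds for $\inf(\mathrm P)$.

Consider a run of $T$ rounds. For $j\in J$, let $V_j$ be the area of an axis-parallel rectangle containing the points $(x_j^t,s_j^t)$, $0\le t\le T$. Put $V=\sum_{j\in J}V_j$.

By the *standard case* we mean the following. All the intervals are compact, and there are no initial lines. For $j\in J$, the interval $C_j$ has positive length, $f_j$ is Lipschitz on it, and the $s_j^t$ are taken in the interval $Y_j$ between the one-sided derivatives at its two ends. A run can then always be continued, and we take $V_j=|C_j|\,|Y_j|$. This number is unchanged by rescaling $x_j$ or adding a linear function to $f_j$.

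One more linear program extracts a primal solution. For $j\in J$, let $\hat f_j$ be the piecewise linear interpolant of $f_j$ at $x_j^0,\dots,x_j^T$, equal to $+\infty$ outside the interval they span. Put $\hat f_j=f_j$ for $j\notin J$, and let

$$\beta_T=\min_{x\in\mathcal C}\sum_j\hat f_j(x_j).\tag{2.2}$$

Since $\hat f_j\ge f_j$, we have $\alpha_T\le\inf(\mathrm P)\le\beta_T\le F(x^1)$.

Two facts will be quoted. The first is linear programming duality in the form appropriate to (P); see [12, §3]. If piecewise linear convex functions $h_j$ have a sum with finite minimum $\mu$ over $\mathcal C$, there are affine functions $\ell_j\le h_j$ whose slopes form a vector of $\mathcal D$ and which satisfy

$$\sum_j\ell_j(x_j)=\mu\qquad\text{for all }x\in\mathcal C.\tag{2.3}$$

We call these a *supporting system*. The second fact is combinatorial.

**Conformal Decomposition Theorem** [11]: *Every nonzero $u\in\mathcal D$ is a finite sum of elementary vectors $w^i$ of $\mathcal D$ such that $w_j^iu_j>0$ whenever $w_j^i\ne0$.*

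Define $k(\mathcal D,J)$ to be the largest number of indices of $J$ in the support of an elementary vector of $\mathcal D$, or $1$ if no such support meets $J$.

We first examine a single variable. Inequality (2.5) below is Radzik's [10].

**Proposition 1:** *Fix $j\in J$, an integer $L\ge1$, and an affine function $a$ with $a(x_j^t)\le f_j(x_j^t)$ for $0\le t\le T$. Then at most $2(L+1)$ rounds satisfy*

$$f_j^t(x_j^t)<a(x_j^t)-2^{-L}V_j.\tag{2.4}$$

**Proof:** Write $f,\xi_t,s_t$ for $f_j,x_j^t,s_j^t$. Let $X\times Y$ be the rectangle, and put $\delta=2^{-L}V_j$. By convexity,

$$f(\xi_t)-f_j^t(\xi_t)\le(s_t-s_0)(\xi_t-\xi_0)\le V_j.$$

Hence no round satisfies (2.4) if $V_j=0$, and we suppose $V_j>0$.

We may assume that the slope $a'$ lies in $Y$. Indeed, if $a'<\min_ts_t$, replace $a$ by the line of slope $\min_ts_t$ that agrees with it at the leftmost $\xi_t$. At every $\xi_t$ the new line is at least $a$, and at most the tangent at that leftmost point. The hypothesis is therefore preserved, as is each instance of (2.4). The case $a'>\max_ts_t$ is symmetric.

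Put $\sigma_t=s_t-a'$ and $\psi_t=f(\xi_t)-a(\xi_t)+\delta\ge\delta$. List the rounds satisfying (2.4) with $\sigma_t\ge0$, and let $i<t$ be consecutive in the list. The tangent at $\xi_i$ belongs to the model in round $t$, so

$$\psi_i<\sigma_i(\xi_i-\xi_t).$$

In particular $\sigma_i>0$. The tangent at $\xi_t$ gives $\psi_i\ge\psi_t+\sigma_t(\xi_i-\xi_t)$. Consequently

$$\frac{\psi_t}{\psi_i}+\frac{\sigma_t}{\sigma_i}\le1,\qquad\text{whence}\qquad\psi_t\sigma_t\le\tfrac14\psi_i\sigma_i.\tag{2.5}$$

Every member $i$ of the list except the last has $\delta\le\psi_i<\sigma_i|X|\le V_j$, and so

$$\delta^2<\psi_i\sigma_i|X|<4^L\delta^2.$$

By (2.5) there are at most $L$ such members, and the list has length at most $L+1$. Reversing the $\xi$-axis gives the same count for $\sigma_t\le0$. ∎

Now fix $L$ and a supporting system $a_1,\dots,a_n$ for (2.2). Put $\delta_j=2^{-L}V_j$ for $j\in J$ and $\delta_j=0$ otherwise. Call round $t$ *deficient for $j$* if

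$$f_j^t(x_j^t)<a_j(x_j^t)-\delta_j.$$

This happens at most $2(L+1)$ times for $j\in J$, by Proposition 1. It never happens for $j\notin J$, where $f_j^t=\hat f_j\ge a_j$. Write

$$\Delta_t=\beta_T-2^{-L}V-\alpha_t.$$

A round that is deficient for no index has $\Delta_t\le0$ by (2.3). When $J$ is large, one may have to wait a long time for such a round. The next result shows that progress is made in the meantime.

**Proposition 2:** *Let $k=k(\mathcal D,J)$. If $t_0,\dots,t_1$ are $4k(L+1)$ consecutive rounds among $1,\dots,T$, then $\Delta_{t_1}\le\frac12\Delta_{t_0}$.*

**Proof:** Let $\ell_1,\dots,\ell_n$ be a supporting system for the linear program of round $t_0$. The slopes of the affine functions

$$b_j=a_j-\delta_j-\ell_j$$

form a vector $u\in\mathcal D$, and $\sum_jb_j(x_j)=\Delta_{t_0}$ throughout $\mathcal C$.

Decompose $u$ conformally into elementary vectors $w^i$, using none if $u=0$. Set $\theta_j^i=w_j^i/u_j$ on the support of $w^i$, and $\theta_j^i=0$ elsewhere. For each $j$ with $u_j=0$, adjoin the $j$th unit vector as a further $\theta^i$. The resulting family satisfies

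$$\theta_j^i\ge0,\qquad\sum_i\theta_j^i=1,\qquad(\theta_1^iu_1,\dots,\theta_n^iu_n)\in\mathcal D,\tag{2.6}$$

and the support of each $\theta^i$ contains at most $k$ indices of $J$. By the last condition in (2.6), the function $\sum_j\theta_j^ib_j(x_j)$ has a *constant* value $\gamma_i$ on $\mathcal C$. By the middle condition, $\sum_i\gamma_i=\Delta_{t_0}$.

For $t_0\le t\le t_1$, put

$$E_i^t=\sum_j\theta_j^i\,[\,f_j^t(x_j^t)-\ell_j(x_j^t)\,].$$

Since $f_j^t\ge f_j^{t_0}\ge\ell_j$, we have $E_i^t\ge0$. Moreover $\sum_iE_i^t=\alpha_t-\alpha_{t_0}$.

If round $t$ is deficient for no index in the support of $\theta^i$, then

$$E_i^t\ge\sum_j\theta_j^ib_j(x_j^t)=\gamma_i.$$

For a given $i$, this excludes at most $2k(L+1)$ rounds, which is half of those considered. The average of $E_i^t$ over $t$ is therefore at least $\gamma_i/2$; when $\gamma_i<0$ this already follows from $E_i^t\ge0$. Summing over $i$, and using the monotonicity of $\alpha_t$, we obtain $\alpha_{t_1}-\alpha_{t_0}\ge\frac12\Delta_{t_0}$. ∎

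**Theorem 1:** *Let $k=k(\mathcal D,J)$, and let $L\ge1$ be an integer. Every run of length*

$$T\ge\min\{\,4kL(L+1),\ \ 2|J|(L+1)+1\,\}$$

*satisfies $\beta_T-\alpha_T\le2^{1-L}V$. If $\bar x$ solves (2.2) and $v$ is the slope vector of a supporting system for round $T$, then $\bar x$ is feasible in* (P), *$v$ is feasible in* (D), *and*

$$F(\bar x)+G(v)\le2^{1-L}V.\tag{2.7}$$

**Proof:** If $T>2|J|(L+1)$, some round is deficient for no index, so $\Delta_T\le0$.

Suppose instead that $T\ge4kL(L+1)$. The first estimate in the proof of Proposition 1 gives $\Delta_1\le F(x^1)-F^1(x^1)\le V$. Applying Proposition 2 to $L$ successive groups of rounds, we get $\Delta_T\le2^{-L}V$.

In both cases $\beta_T-\alpha_T\le2^{1-L}V$. Finally, $F(\bar x)\le\beta_T$, while $-G(v)\ge\alpha_T$ because the lines of the supporting system lie below the $f_j$. ∎

Conclusion (2.7) is the same kind of certificate as that supplied by fortified descent. The iteration bound for that method in [12, §4] is proportional to $n$ and to the reciprocal of the tolerance. Note that (2.7) concerns $\bar x$; nothing is asserted about $F(x^T)$.

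Two cases show the size of $k$. Suppose $x_j=l_j(y)$, where the $l_j$ are linear forms on $R^d$. Then $\mathcal D$ consists of the linear dependencies among these forms, so $k\le d+1$. In the standard case, any number of terms can thus be minimized over any polytope in $R^d$ with $O(dL^2)$ linear programs.

Suppose next that $y=(y_0,y_1,\dots,y_S)$, where $y_0\in R^{d_0}$ and each scenario variable $y_s$ lies in $R^{d_1}$. Assume that every form, including those expressing constraints, is assigned to a scenario $s$ and involves only $y_0$ and $y_s$. In a dependency, the contribution of each scenario must be a form in $y_0$ alone. Any $d_0+1$ such contributions are dependent, so a minimal dependency meets at most $d_0+1$ scenarios. Its forms involve at most $d_0+(d_0+1)d_1$ variables. Hence

$$k\le(d_0+1)(d_1+1),$$

whatever the number of scenarios.

## 3. INNER LINEARIZATION AND THE DUAL PROBLEM

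In this section all the intervals $C_j$ are compact and each $f_j$ is continuous on $C_j$. No Lipschitz condition is imposed, so costs such as $\xi\log\xi$ are allowed. As before, $f_j$ is piecewise linear for $j\notin J$.

Grid generation begins, for each $j\in J$, with the grid formed by the two ends of $C_j$. In round $t=0,1,\dots$, it replaces $f_j$ by its interpolant on the current grid and solves the resulting problem. This gives a solution $x^t$, a value $\varphi_t\ge F(x^t)$, and the slope vector $v^t$ of a supporting system. A minimizer of $f_j(\xi)-v_j^t\xi$ is then added to the $j$th grid.

**Theorem 2:** *Suppose that for some $\rho>0$ there is a feasible $x^\circ$ such that, for each $j\in J$, the point $x_j^\circ$ is at distance at least $\rho|C_j|$ from both ends of $C_j$. Put*

$$\Omega=\sum_j\Big(\max_{C_j}f_j-\min_{C_j}f_j\Big),\qquad k^*=k(\mathcal C,J).$$

*Let $\varepsilon>0$, and let $L\ge1$ be an integer with $2^L\ge4|J|\Omega/(\rho\varepsilon)$. Then grid generation satisfies*

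$$F(x^T)\le\min(\mathrm P)+\varepsilon\qquad\text{for all }T\ge4k^*L(L+1).$$

**Proof:** We use the duality between the two schemes, as in [1]. The conjugate of the interpolant on a grid $Q$ is

$$v_j\mapsto\max_{\xi\in Q}\{\xi v_j-f_j(\xi)\}.$$

The new grid point belongs to $\partial g_j(v_j^t)$, and the line it contributes is a tangent to $g_j$ at $v_j^t$. Thus $v^0,v^1,\dots$ is a run of outer linearization for minimizing $G$ over $\mathcal D$. Its initial lines come from the ends of the intervals, and its values are $\alpha_t=-\varphi_t$. Since $\mathcal D^\perp=\mathcal C$, the number governing this run is $k^*$.

To estimate the rectangles, put $z_j=x_j^\circ+\rho|C_j|\operatorname{sgn}v_j^t$ for $j\in J$, and $z_j=x_j^\circ$ otherwise. Each $z_j$ lies in $C_j$. Evaluating the supporting system at $z$ gives

$$\varphi_t+\rho\sum_{j\in J}|v_j^t|\,|C_j|\le\sum_j\max_{C_j}f_j.$$

As $\varphi_t\ge\sum_j\min f_j$, it follows that $|v_j^t|\,|C_j|\le\Omega/\rho$ for every $t$ and $j\in J$. The slopes of $g_j$ lie in $C_j$, so we can take $V\le2|J|\Omega/\rho$.

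The upper value $\beta_T$ of the dual run is at least $\inf_{\mathcal D}G$, which is at least $-\min(\mathrm P)$ by weak duality. Theorem 1 now yields

$$F(x^T)\le-\alpha_T\le-\beta_T+2^{1-L}V\le\min(\mathrm P)+\varepsilon.\qquad∎$$

If $\mathcal C$ is defined by $m$ equations, then $k^*\le m+1$. If $\mathcal C$ is the space of circulations in a network, its elementary vectors correspond to elementary circuits, so $k^*$ is at most the length of the longest circuit.

Consider in particular a transportation problem with $m$ sources and with linearized costs on the shipments. An elementary circuit uses at most two shipment arcs at each source, so $k^*\le2m$. The number of destinations enters the count of rounds only through the logarithm $L$.

## 4. PROBLEMS THAT FORCE MANY ROUNDS

We return to outer linearization in the standard case. Both lower bounds start from costs $\max\{-\xi,0\}$ whose flat parts are discovered one at a time. Each discovery is then delayed by inserting a narrow family of steep lines. Norms in this section are maximum norms.

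For $x\in R^p$ and $1\le q\le p$, write

$$M_q(x)=\sum_{j<q}\max\{-x_j,0\}-\sum_{j\ge q}x_j.$$

This function is convex and has Lipschitz constant $p$.

**Proposition 3:** *Let $K\subset[-1,1]^p$ be a polytope, let $u^0,\dots,u^p\in K$, and let $0<\tau\le1$. Suppose that for $q=1,\dots,p$:*

(a) *$u_q^i\le-\tau$ for $i<q$, $\ u_q^q\ge\tau$, and $u_q^i\le u_q^q-\tau$ for $i>q$;*

(b) *$M_q(x)\ge M_q(u^q)+\tau\|x-u^q\|$ for all $x\in K$;*

(c) *$M_q(u^q)\le-\tau$.*

*Let $N\ge1$ and $L$ be integers with*

$$L\ge6+3N+2\log_2p+4\log_2(1/\tau).\tag{4.1}$$

*Then there are piecewise linear convex costs, on any compact intervals in $[-1,1]$ containing the projections of $K$, such that every standard run over $K$ starting at $u^0$ has*

$$\min_KF-\alpha_t>2^{-L}V\qquad\text{for }1\le t\le p(N+1).$$

**Proof:** Put $\eta=\tau^3/(8p)$. For a fixed $j$, define points

$$\xi_r=u_j^j-(2^r-2)\,2^{-N-1}\eta,\qquad r=1,\dots,N+1.$$

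They decrease from $u_j^j$ and stay above $u_j^j-\eta>0$. For $r\le N$, let $W_r$ be the line through $(\xi_r,3^{N-r})$ and $(\xi_{r+1},-\xi_{r+1})$. Let $W_{N+1}=0$, and set

$$f_j(\xi)=\max\{-\xi,\,W_1(\xi),\dots,W_{N+1}(\xi)\}.$$

For $r\le N$ the slope of $W_r$ is between $1/\eta$ and $6^N/\eta$, and $W_r(\xi)\le-\xi$ when $\xi\le\xi_{r+1}$. In particular,

$$f_j(\xi)=\max\{-\xi,0\}\qquad\text{for }\xi\le u_j^j-\eta.\tag{4.2}$$

At $\xi_r$ the only active line is $W_r$. Indeed, $-\xi$ and the lines $W_i$ with $i<r$ are negative there. For $r<i\le N$ we have $\xi_r-\xi_i<\xi_i-\xi_{i+1}$, so

$$W_i(\xi_r)<2\cdot3^{N-i}+1\le3^{N-r}=W_r(\xi_r).$$

Also $W_{N+1}=0<W_r(\xi_r)$ when $r\le N$.

Say that a round is in *state* $(q,r)$, with $0\le r\le N$, if its models are as follows:

- for $j<q$, the model includes the lines $-\xi$ and $0$;
- for $j>q$, the model is $-\xi$;
- for $j=q$, the model is $\max\{-\xi,W_1,\dots,W_r\}$.

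From here on, $W_r$ and $\xi_r$ refer to the index $q$. By (a), round 1 is in state $(1,0)$. We claim that a round in state $(q,r)$ has $\alpha_t\le-\tau/2$, and is followed by state $(q,r+1)$, or by $(q+1,0)$ if $r=N$.

Let

$$Z=\{x\in K: x_j\le u_j^j-\eta\text{ for all }j<q\}.$$

By (a), this convex set contains $u^0$ and all points of $K$ within $\tau/2$ of $u^q$. We have $F^t\ge M_q$ on $K$, and (4.2) gives

$$F^t(x)=M_q(x)+\pi(x_q)\quad\text{on }Z,$$

where $\pi(\xi)=f_q^t(\xi)+\xi$ vanishes for $\xi\le\xi_{r+1}$.

Let $y$ be the point of the segment from $u^q$ to $u^0$ with $y_q=\xi_{r+1}$. Since $u_q^q-u_q^0\ge2\tau$ and $\|u^q-u^0\|\le2$, we have $\|y-u^q\|\le\eta/\tau$. Hence

$$M_q(x^t)\le\alpha_t\le F^t(y)=M_q(y)\le M_q(u^q)+\tau^2/8.$$

By (c), $\alpha_t\le-\tau/2$. By (b), $\|x^t-u^q\|\le\tau/8$. Thus $x^t\in Z$ and $x_j^t<0$ for $j>q$, so the models with $j>q$ do not change.

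It remains to show that $x_q^t=\xi_{r+1}$. If $r=0$, then $\pi=0$ and (b) gives $x^t=u^q$. Suppose $r\ge1$. If $x_q^t<\xi_{r+1}$, a short move toward $u^q$ lowers $M_q$ and keeps $\pi=0$, contrary to optimality. If $x_q^t=\xi_{r+1}+e$ with $e>0$, move toward $u^0$ until the $q$th coordinate equals $\xi_{r+1}$. This raises $M_q$ by at most $2pe/\tau$ and lowers $\pi$ by at least $e/\eta>2pe/\tau$, again contrary to optimality. Both moves stay in $Z$. The new tangent is therefore $W_{r+1}$, and the claim follows.

Since $F\ge0$, the gap $\min_KF-\alpha_t$ is at least $\tau/2$ for $p(N+1)$ rounds. On the other hand,

$$V\le2p\,(1+6^N/\eta)\le32p^26^N/\tau^3,$$

so (4.1) implies $2^{-L}V<\tau/2$. ∎

A single elementary vector is enough to produce such a configuration.

**Theorem 3:** *Let $\mathcal C$ and $J$ be arbitrary with $k=k(\mathcal D,J)\ge2$, and let $L\ge44+12\log_2k$ be an integer. There are piecewise linear costs on compact intervals, and a feasible starting point, such that every standard run on $\mathcal C$ has*

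$$\min(\mathrm P)-\alpha_t>2^{-L}V\qquad\text{for }1\le t\le(k-1)L/6.$$

**Proof:** Choose an elementary vector $w$ of $\mathcal D$ whose support $S$ meets $J$ in $k$ indices, numbered $1,\dots,k$. The vectors of $\mathcal D$ supported in $S$ are the multiples of $w$. Hence the projection of $\mathcal C$ on $R^S$ is the whole hyperplane $\sum_{j\in S}w_jx_j=0$.

Put $p=k-1$ and $\tau=1/(16p)$. Multiplying variables by nonzero constants affects neither the runs nor $V$, so we may assume that $w_j=1+j/p$ for $j\le p$ and that $w_k=1$. Take

$$C_j=[-\tau,1]\ \ (j\le p),\qquad C_k=\Big[\tau\sum_{j\le p}w_j-1,\ \tau\sum_{j\le p}w_j\Big],\qquad C_j=\{0\}\ \ (j\in S\setminus J).$$

For $j\notin S$, take compact intervals large enough to impose no further restriction on the coordinates in $S$. Give every variable other than $x_1,\dots,x_p$ the cost zero; its model is then exact from the first round. The problem reduces to one over the simplex

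$$K=\Big\{x\in R^p:\ x_j\ge-\tau\text{ for all }j,\ \ \sum_{j\le p}w_j(x_j+\tau)\le1\Big\}.$$

Let $u^0=(-\tau,\dots,-\tau)$. Define $u^q$ by $u_j^q=0$ for $j<q$, $u_j^q=-\tau$ for $j>q$, and equality in the last constraint. Then $u_q^q\ge3/8$ and $M_q(u^q)\le-3/8+1/16$, so (a) and (c) hold.

To check (b), let $x\in K$, $z=x-u^q$ and $\sigma=-\sum_{j\le p}w_jz_j$. Then $\sigma\ge0$, and $z_j\ge0$ for $j>q$. Eliminating $z_q$, we find

$$M_q(x)-M_q(u^q)=\frac{\sigma}{w_q}+\sum_{j<q}\Big[\max\{-z_j,0\}+\frac{w_j}{w_q}z_j\Big]+\sum_{j>q}\Big(\frac{w_j}{w_q}-1\Big)z_j.$$

The right side is at least $(\sigma+\sum_{j\ne q}|z_j|)/(2p)$. This is at least $\|z\|/(4p)$, because $|z_q|\le2(\sigma+\sum_{j\ne q}|z_j|)$. Thus (b) holds.

Condition (4.1) now reads $L\ge22+6\log_2p+3N$, and it is satisfied by $N=\lfloor L/6\rfloor$. Proposition 3 completes the proof. ∎

For circulations in a complete graph on $\nu$ nodes, with all arcs linearized, the elementary vectors of $\mathcal D$ correspond to cuts and $k=\lfloor\nu^2/4\rfloor$. Outer linearization can therefore require order $\nu^2L$ rounds there. The factor $k^*$ in Theorem 2 is at most $\nu$.

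It remains to decide whether the second factor $L$ in Theorem 1 is real. By the alternative bound in that theorem, it can occur only if there are at least order $kL$ linearized variables. We arrange that many in groups whose costs have geometrically decreasing sizes.

**Theorem 4:** *There is an absolute constant $c_0>0$ with the following property. For all integers $k\ge5$, $n_0\ge1$ and $L\ge200+28\log_2k$, there are a problem* (P) *with piecewise linear costs on compact intervals and a feasible starting point such that*

$$\dim\mathcal C\le k-1,\qquad k(\mathcal D,J)\le k,\qquad|J|\le n_0,$$

*and every standard run has*

$$\min(\mathrm P)-\alpha_t>2^{-L}V\qquad\text{for }1\le t\le c_0L\min\{n_0,\,kL\}.$$

**Proof:** Put

$$m=\min\{\lfloor(k-3)/2\rfloor,\ n_0\},\qquad H=\min\{\lfloor n_0/m\rfloor,\ \lfloor L/200\rfloor\},\qquad p=mH.$$

Identify the index $(h-1)m+c$ with the pair $(h,c)$, where $1\le h\le H$ and $1\le c\le m$. Let

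$$\lambda=2^{-10},\quad\rho=2^{-4},\quad\phi(s)=2\rho^s-\rho^{2s},\quad b_c=2-\frac cm,\quad\tau=\frac{\lambda^H}{12mp^2}.$$

Then $\phi(0)=1$. For $s\ge1$ we have $0<\phi(s)\le2\rho^s\le1/8$ and $-\rho^{-2s}\le\phi(-s)<0$.

For $j=(h,c)$ and $i=(h',c')$, define

$$A_{ji}=\begin{cases}b_c\,\lambda^h\,\phi(h'-h)&\text{if }c'=c,\\0&\text{otherwise,}\end{cases}$$

and put $A_{j0}=0$. Let

$$u_j^i=A_{ji}+\tau(i-j),\qquad K=\operatorname{conv}\{u^0,\dots,u^p\}.$$

Since $|A_{ji}|\le2(\lambda/\rho^2)^h\le1/2$, the polytope $K$ lies in $[-1,1]^p$.

Fix $q=(h,c)$. We have $A_{qi}\le0$ for $i<q$, while $A_{qq}=b_c\lambda^h$ and $0\le A_{qi}\le A_{qq}/8$ for $i>q$. As $\tau(p+1)\le\lambda^H/6$, condition (a) follows.

The same signs show that $u_j^q\ge0$ for $j<q$. With $\Lambda(x)=\sum_{j\ge q}x_j$, we therefore have $M_q\ge-\Lambda$, with equality at $u^q$. To estimate $\Lambda$ at the points $u^i$, put $B_i=\sum_{j\ge q}A_{ji}$. There are three cases.

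If $i<q$, then $B_i\le0$.

If $i=(h,c')$ with $c'\ge c$, then $B_i=b_{c'}\lambda^h\omega$, where

$$\omega=\sum_{s=0}^{H-h}\lambda^s\phi(-s)\ge1-\sum_{s\ge1}4^{-s}=\frac23.$$

If $i=(h',c')$ with $h'>h$, then dropping the negative terms gives

$$B_i\le\sum_{e=h}^{h'}4\lambda^e\rho^{h'-e}\le\frac{4\rho\,\lambda^h}{1-\lambda/\rho}\le\frac{\lambda^h}{3}.$$

It follows that $B_q\ge\frac23\lambda^h$, and that $B_q-B_i\ge\lambda^h/(3m)$ for all $i\ne q$. Also $|\Lambda(u^i)-B_i|\le\tau p^2=\lambda^H/(12m)$. Consequently

$$\Lambda(u^q)\ge\tau,\qquad\Lambda(u^q)-\Lambda(u^i)\ge2\tau\quad(i\ne q).$$

The first inequality is (c). For a convex combination $x=\sum_i\mu_iu^i$, the second gives

$$M_q(x)-M_q(u^q)\ge2\tau(1-\mu_q)\ge\tau\|x-u^q\|,$$

which is (b).

The right side of (4.1) is at most $22+14\log_2m+50H+3N$. With $N=\lfloor L/12\rfloor$ this is at most $L$, so Proposition 3 applies. If $H=\lfloor n_0/m\rfloor$, then $p\ge n_0/2$. Otherwise $m=\lfloor(k-3)/2\rfloor\ge k/6$ and $H\ge L/400$, so $p\ge kL/2400$. In either case $p(N+1)\ge c_0L\min\{n_0,kL\}$, with $c_0=1/28800$.

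Finally we put the problem in the form (P). For each $c$, the columns of $A$ indexed by the pairs $(h',c)$ lie in a space of dimension at most two, by the formula for $\phi$. The terms $\tau(i-j)$ add at most two dimensions. Thus the linear span $E$ of $K$ has dimension at most $2m+2\le k-1$.

Describe $K$ within $E$ by finitely many linear inequalities. Adjoin their linear forms as additional variables, with zero cost on suitable compact intervals, and take $J=\{1,\dots,p\}$. The resulting subspace $\mathcal C$ has the dimension of $E$, and $k(\mathcal D,J)\le\dim\mathcal C+1\le k$. ∎

We close with an example showing that the linearity of the constraints matters in Theorem 1. Let $y$ and $y'$ range over the unit simplex in $R^m$, and put $\eta=1/(2m)$ and $f(\xi)=\max\{-\xi/\eta,\,0,\,\xi-1\}$. Consider minimizing $z\in[0,1]$ subject to the single nonlinear constraint

$$\sum_{a,b=1}^m f(1-y_a+\eta y_b')\le z-\tfrac12.$$

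The optimal value is $1/2$, attained at the barycenters. Linearize each term separately, and visit the vertices $(e_a,e_b)$ in any order.

Before $(e_a,e_b)$ is visited, the term $(a,b)$ has been evaluated only at $0$, $1$ or $1+\eta$. Its tangents can therefore be chosen among the lines $-\xi/\eta$ and $\xi-1$. At that vertex its model is at most $\eta-1$, while the other terms total at most $(m-1)\eta$. The vertex is thus feasible in the relaxation with $z=0$, and hence optimal for it.

With these choices of solutions and tangents, the lower bound stays at zero for $m^2-1$ rounds. Yet there are only $2m+1$ variables, so minimal dependencies involve at most $2m+2$ forms, and the rectangles have total area $O(m^3)$. A bound like that of Theorem 1 would allow only $O(m\log^2m)$ rounds.

## REFERENCES

[1] D. P. Bertsekas and H. Yu, "A unifying polyhedral approximation framework for convex optimization," *SIAM J. Optim.* 21 (2011), 333–360.

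[2] J. R. Birge and F. V. Louveaux, "A multicut algorithm for two-stage stochastic linear programs," *European J. Oper. Res.* 34 (1988), 384–392.

[3] E. W. Cheney and A. A. Goldstein, "Newton's method for convex programming and Tchebycheff approximation," *Numer. Math.* 1 (1959), 253–268.

[4] G. B. Dantzig, *Linear Programming and Extensions*, Princeton University Press, 1963.

[5] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan and G. Ye, "Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity," arXiv:2208.03811 (2022).

[6] D. S. Hochbaum and J. G. Shanthikumar, "Convex separable optimization is not much harder than linear optimization," *J. ACM* 37 (1990), 843–862.

[7] J. E. Kelley, "The cutting-plane method for solving convex programs," *J. SIAM* 8 (1960), 703–712.

[8] M. Lubin, E. Yamangil, R. Bent and J. P. Vielma, "Polyhedral approximation in mixed-integer convex optimization," *Math. Programming* 172 (2018), 139–168.

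[9] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[10] T. Radzik, "Newton's method for fractional combinatorial optimization," *Proc. 33rd IEEE Symposium on Foundations of Computer Science* (1992), 659–669.

[11] R. T. Rockafellar, "The elementary vectors of a subspace of $R^N$," in *Combinatorial Mathematics and Its Applications*, University of North Carolina Press, 1969, 104–127.

[12] R. T. Rockafellar, "Monotropic programming: descent algorithms and duality," in *Nonlinear Programming 4*, Academic Press, 1981, 327–366.

[13] M. Tawarmalani and N. V. Sahinidis, "A polyhedral branch-and-cut approach to global optimization," *Math. Programming* 103 (2005), 225–249.
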